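# POLYNOMIAL MULTIPLIER FUNCTIONS AND GLOBAL EXACTNESS FOR POLYNOMIAL PROBLEMS WITH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Glad proved that Fletcher's function $f+\tilde\mu^Th+ch^Th$ has a local minimum at a regular solution of an equality constrained problem when $c$ is large. He also gave polynomial examples where no $c$ makes the minimum global. Let $f$ and $h$ be polynomials, let $h_x$ have full row rank on the feasible set, and let $a$ be a feasible point. We regularize $\tilde\mu$ and replace $c$ by $c(1+\|x-a\|^2)^N$. If first $N$ and then $c$ are taken large, the local and global minima in all of $\mathbb R^n$ are exactly the local and global solutions.

We then determine when this can be achieved by a polynomial. It is possible for all polynomial objectives, including those with additional free variables, if and only if $h_x$ has full row rank on the complex Zariski closure of the feasible set. When the rank is full at all complex zeros of $h$, the degree needed to reproduce the global solutions is singly exponential in $n$ in the worst case.

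**TABLE OF CONTENTS.**

1. Introduction
2. Presentation of the problem and the tools
3. A survey of earlier results
4. Global results for multiplier functions
5. Polynomial multiplier functions
6. Summary and discussion

## 1. INTRODUCTION.

A multiplier function turns a problem with equality constraints into a single smooth unconstrained problem. Glad [1, Theorem 4.1] showed that Fletcher's multiplier function does this correctly near a regular solution, even when the second order sufficient conditions fail. Away from the solution the resulting function may have poles or false local minima, and it may be unbounded below.

This paper removes these defects for polynomial problems whose constraint gradients are independent at the feasible points. No compactness, coercivity or second order condition is needed, and nothing is assumed at infeasible points (Theorem 4.2). The unconstrained function is in general rational. Whether it can always be chosen as a polynomial depends on the complex points of the constraint variety (Theorem 5.1). For a polynomial problem with finitely many global solutions, Glad's rank condition at those solutions already gives a polynomial with the right infimum and the right global minima (Theorem 5.2).

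## 2. PRESENTATION OF THE PROBLEM AND THE TOOLS.

We consider

(P) minimize $f(x)$ subject to $h(x)=0$,

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are at least twice continuously differentiable. The feasible set $M$ is assumed to be nonempty, and $a$ is a fixed point of $M$. Gradients are rows, and norms are Euclidean norms or the induced operator norms. We write
$$H=h^Th,\qquad L(x,\mu)=f(x)+\mu^Th(x).$$

For $S\subset\mathbb R^n$, the Zariski closure $S_{\mathbb C}$ is the set of common complex zeros of the polynomials that vanish on $S$. A variety is called nonsingular if it is nonsingular at all its complex points. Polynomials have real coefficients.

Three groups of known facts will be used.

**Theorem 2.1.**

(i) A semialgebraic function that is bounded above on bounded subsets of its domain is at most $K(1+\|x\|^2)^k$ for some $K$ and some integer $k\ge1$.

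(ii) An unbounded semialgebraic set contains a semialgebraic curve $x(t)$, $t\ge t_0$, with $\|x(t)\|=t$. For large $t$, a semialgebraic function of $t$ is a convergent Puiseux series in $1/t$, which may be differentiated termwise. In particular $x'(t)$ is bounded for large $t$.

(iii) Let $\varphi,\psi$ be continuous semialgebraic functions on a closed semialgebraic set, and let $\psi$ vanish wherever $\varphi$ does. Then $\psi^j=\chi\varphi$ for some integer $j\ge1$ and some continuous $\chi$.

These are found in [14, Chapter 2] and [15, Chapter 1]. For (i), the growth bound in one variable is applied to the supremum over $\|x\|\le R$.

**Theorem 2.2** (Kollár [16]). If polynomials $g_i$ in $n$ variables, of degree at most $e$, have no common complex zero, then $\sum b_ig_i=1$ for some polynomials $b_i$ of degree at most $\max(3,e)^n$.

**Theorem 2.3.**

(i) Let $I$ be the ideal of a nonsingular affine variety defined over $\mathbb R$. There is a polynomial map $r$ such that the components of $r(x)-x$ belong to $I$, and $g\circ r\in I^2$ for all $g\in I$.

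(ii) An irreducible affine variety $Y$ defined over $\mathbb R$ admits a projective birational morphism $\tilde Y\to Y$ over $\mathbb R$ with $\tilde Y$ nonsingular.

Part (i) is the infinitesimal lifting property [17, §17], applied to $\mathbb R[x]/I^2\to\mathbb R[x]/I$. Part (ii) is Hironaka's theorem [18].

## 3. A SURVEY OF EARLIER RESULTS.

### 3.1. Local Results.

Fletcher [2] and Mårtensson [3] studied
$$f+\tilde\mu^Th+ch^Th,\qquad \tilde\mu=-(h_xh_x^T)^{-1}h_xf_x^T .$$
Glad's theorem says that this function has a local minimum at a solution $x^*$ for large $c$, provided only that $h_x(x^*)$ has rank $m$. His proof follows a Newton flow to the feasible set. Lemma 4.1 below is a discrete version of that argument, with explicit constants. The same Newton step underlies the constraint dissolving functions of Xiao, Liu and Toh [9]. Implementation and second order points are treated in [7] and [8].

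### 3.2. Results on Larger Sets.

Di Pillo and Grippo [4] regularized the multiplier function so that it is defined at infeasible points where $h_x$ loses rank. They obtained exactness on compact sets. Lucidi [5] used barrier terms, which confine the minimization to an open set around the feasible region. Dolgopolik [6] reduced global exactness to local exactness together with a boundedness condition on sublevel sets. The global result of [10] assumes an error bound and a compact domain.

### 3.3. Results for Polynomials.

Nie [11] showed that the multipliers can be expressed as polynomials in $x$ when the constraints are nonsingular over $\mathbb C$. He used these expressions to strengthen semidefinite relaxations. Lemma 5.1 is an adaptation of his observation.

Scheiderer [12, §5] proved that a polynomial which is nonnegative on a nonsingular affine curve has a nonnegative polynomial extension to the ambient space. The corollary in Section 5.1 gives this in every dimension. Adding a large polynomial multiple of $h^Th$ to remove negative values is a known device in that subject. It is used by Benoist [13], who also shows that nonreal points can obstruct representations by sums of squares.

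To my knowledge, the exclusion of all false local minima in Theorem 4.2, the equivalence in Theorem 5.1 and the degree estimates in Theorem 5.3 are new.

## 4. GLOBAL RESULTS FOR MULTIPLIER FUNCTIONS.

One of Glad's examples is $f=x_2^2+(1+x_2^4)x_1^2$, $h=x_1$. Fletcher's function is then
$$x_2^2+(c-1-x_2^4)x_1^2,$$
which is unbounded below for every $c$. The defect disappears if $c$ is allowed to grow with $x$. We begin by estimating how much growth is needed in general.

A continuously differentiable $n\times m$ matrix $B(x)$ will be called *admissible* if on each bounded set there is a constant $K$ with
$$\|h-h_xBh\|\le K\|h\|^2 .$$
If $h_x$ has rank $m$ on $M$, the matrix of Di Pillo and Grippo,
$$B=h_x^T(h_xh_x^T+HI)^{-1},\tag{1}$$
is defined on $\mathbb R^n$. It is admissible, since $h-h_xBh=H(h_xh_x^T+HI)^{-1}h$.

Given $B$ and a weight $W(x)$, put
$$\tilde\mu=-B^Tf_x^T,\qquad G=f+\tilde\mu^Th,\qquad F=G+WH .\tag{2}$$
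Then $F=f$ on $M$. The function $F$ also has the form $f+\hat\mu^Th+h^Th$ considered in [1], with the multiplier function
$$\hat\mu=\tilde\mu+(W-1)h.\tag{3}$$

We say that a number $A\ge2$ *bounds the data* on a set if, on that set, the norms of $f,f_x,f_{xx},h,h_x,h_{xx},B,B_x$ are at most $A$ and $\|h-h_xBh\|\le AH$.

**Lemma 4.1.** Let $A$ bound the data on the closed ball with centre $x$ and radius $2A\|h(x)\|$, and let $A^3\|h(x)\|\le\frac12$. Then there is $y\in M$ with
$$\|y-x\|\le2A\|h(x)\|,\qquad |G(x)-f(y)|\le3A^5H(x).$$

Proof: Put $x_0=x$ and $x_{j+1}=x_j-B(x_j)h(x_j)$. As long as the points lie in the ball, $\|x_{j+1}-x_j\|\le A\|h(x_j)\|$, and Taylor's formula gives
$$\|h(x_{j+1})\|\le(A+\tfrac12A^3)\|h(x_j)\|^2\le A^3\|h(x_j)\|^2 .$$
By induction $\|h\|$ is at least halved in each step and the points stay in the ball. They converge to some $y\in M$, and
$$\|y-x_1\|\le2A\|h(x_1)\|\le2A^4H(x).$$
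Hence $|f(y)-f(x_1)|\le2A^5H(x)$. Since $G(x)=f(x)+f_x(x)(x_1-x)$, we also have $|f(x_1)-G(x)|\le\frac12A^3H(x)$. ∎

The lemma needs $B$ only near $x$. With $B=h_x^T(h_xh_x^T)^{-1}$ it gives Glad's theorem, for $c\ge3A^5$.

Now let $B$ be admissible. A *majorant* is a continuous function $A(x)\ge|f(a)|$ which tends to infinity with $\|x\|$ and which, for each $x$, bounds the data on the closed unit ball around $x$. A sufficiently rapidly increasing function of $\|x\|$ is a majorant.

**Theorem 4.1.** Let $f$ and $h$ be twice continuously differentiable, let $B$ be admissible, and let $W\ge16A^9$ for some majorant $A$. Then:

(i) $\inf_{\mathbb R^n}F=\inf_Mf$, and the global minima of $F$ are exactly the global solutions of (P).

(ii) A feasible point is a local minimum of $F$ if and only if it is a local solution of (P).

(iii) If the sublevel sets of $f$ in $M$ are bounded, so are the sublevel sets of $F$ in $\mathbb R^n$.

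Proof: We show that for each $x$ there is $y\in M$ with
$$F(x)\ge f(y)+\tfrac12W(x)H(x).\tag{4}$$
Write $A=A(x)$. If $A^3\|h(x)\|\le\frac12$, then $2A\|h(x)\|<1$ and Lemma 4.1 applies. It gives (4), because $3A^5\le W/2$. If $A^3\|h(x)\|>\frac12$, then $\frac12WH>2A^3$, while
$$G(x)-f(a)\ge-2A-A^3\ge-2A^3 .$$
So (4) holds with $y=a$.

Statement (i) follows from (4) and from $F=f$ on $M$. If $x$ tends to a feasible point $x^*$, the first case applies and $y\to x^*$. This proves (ii). Finally, $\|y\|\ge\|x\|-1$ in the first case and $F(x)\ge f(a)+2A(x)^3$ in the second, which proves (iii). ∎

The theorem leaves room for infeasible local minima. With a large constant weight they appear near every strict local minimum of $H$ outside $M$. For polynomial problems, a polynomial weight centred at a feasible point removes all of them.

**Theorem 4.2.** Let $f$ and $h$ be polynomials, and let $B$ be an admissible rational matrix whose denominators have no real zeros. (If $h_x$ has rank $m$ on $M$, then (1) is such a matrix.) Let $a\in M$ and
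$$F(x)=f(x)+\tilde\mu^T(x)h(x)+c\,(1+\|x-a\|^2)^N\,h^T(x)h(x).$$
There is $N_0$, and for each integer $N\ge N_0$ there is $c_0(N)$, such that the following holds for $c\ge c_0(N)$.

(i) All conclusions of Theorem 4.1 are valid.

(ii) At every infeasible stationary point of $F$, the matrix $F_{xx}$ has a negative eigenvalue.

Consequently the local minima of $F$ in $\mathbb R^n$ are exactly the local solutions of (P).

Proof: We may take $a=0$. The least number that bounds the data on the unit ball around $x$ is a semialgebraic function of $x$, bounded on bounded sets. By Theorem 2.1(i) there is a majorant
$$A(x)=A_0(1+\|x\|^2)^k,\qquad k\ge1 .$$
Thus (i) holds whenever
$$N\ge9k,\qquad c\ge16A_0^9 ,\tag{5}$$
which is assumed from now on.

For real $\sigma\ge0$ put $Q^\sigma=(1+\|x\|^2)^\sigma H$, so that $F=G+cQ^N$. We differentiate in the direction $v=Bh$, which satisfies
$$\|v\|\le A\|h\|,\qquad\|h_xv-h\|\le AH .\tag{6}$$
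We have $G_x=f_x(I-Bh_x)+h^T\tilde\mu_x$ and $\|\tilde\mu_x\|\le2A^2$. Since $(I-Bh_x)v=B(h-h_xv)$, it follows that
$$\|G_x\|\le4A^3,\qquad|G_xv|\le3A^3H .\tag{7}$$
At infeasible points (6) gives
$$\frac{Q^\sigma_xv}{Q^\sigma}=\frac{2h^Th_xv}{H}+\frac{2\sigma x^Tv}{1+\|x\|^2}\ge2-(\sigma+2)A\|h\| .\tag{8}$$

Let $\Gamma$ be the set of infeasible points that are stationary for $Q^\sigma$ for some real $\sigma\ge9k$. They are characterized by
$$(1+\|x\|^2)H_x+2\sigma Hx^T=0,\tag{9}$$
so $\Gamma$ is semialgebraic.

*Step 1. $\Gamma$ is bounded.* Otherwise it contains a curve $x(t)$ as in Theorem 2.1(ii). The positive function $p(t)=H(x(t))$ satisfies $p(t)\sim\beta t^q$ and $tp'/p\to q$ for some $\beta>0$ and some $q$. Multiply (9) by $x'(t)$ and use $x^Tx'=t$. This gives
$$\sigma(t)=-\frac{(1+t^2)p'(t)}{2t\,p(t)}\to-\frac q2 .$$
Hence $\sigma(t)$ is bounded for large $t$, and $q\le-18k$. Then $\|h\|=O(t^{-9k})$ and $A=O(t^{2k})$, so $(\sigma+2)A\|h\|\to0$. By (8) the point $x(t)$ is not stationary for large $t$, a contradiction. We fix $R$ with $\|x\|\le R$ on $\Gamma$.

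*Step 2. $\|x\|>\delta:=1/(2A_0^2)$ on $\Gamma$.* The number $A_0$ bounds the data on the unit ball. Suppose $x\in\Gamma$ and $\|x\|\le\delta$. Then $x\ne0$, and $A_0\|h\|\le\frac12$ because $h(0)=0$. By (6), $h^Th_xv\ge H/2$, and therefore $\|h_x^Th\|\ge\|h\|/(2A_0)$. By (9), $x$ is a negative multiple of $h_x^Th$, so
$$h^Th_xx\le-\|x\|\,\|h\|/(2A_0).$$
On the other hand, $h(0)=0$ gives $\|h_xx-h\|\le\frac12A_0\|x\|^2$, so
$$h^Th_xx\ge-\tfrac12A_0\|x\|^2\|h\|.$$
Together these inequalities give $\|x\|\ge1/A_0^2$, a contradiction.

*Step 3. For large $N$, $Q^N_{xx}$ has a negative eigenvalue at each infeasible stationary point of $Q^N$.* Such a point lies in $\Gamma$. Let $\bar A$ be the maximum of $A$ on $\|x\|\le R$. From (9),
$$\frac{2N}{1+\|x\|^2}=\frac{\|H_x\|}{H\|x\|}\le\frac{2\bar A}{\delta\|h\|}.\tag{10}$$
In particular $\|h\|\le\bar A(1+R^2)/(\delta N)$. By (6),
$$H_xv=2H\,(1+O(\|h\|)),\qquad v^TH_{xx}v=2\|h_xv\|^2+2h^Th_{xx}[v,v]=2H\,(1+O(\|h\|)),$$
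with constants that depend only on $\bar A$. Hence
$$v^T(\log H)_{xx}v=\frac{v^TH_{xx}v}{H}-\Big(\frac{H_xv}{H}\Big)^2=-2+O(\|h\|).$$
The second derivative of $N\log(1+\|x\|^2)$ in the direction $v$ is at most $2N\|v\|^2/(1+\|x\|^2)$. By (10) this is at most $2\bar A^3\|h\|/\delta$. Thus
$$v^T(\log Q^N)_{xx}v\le-2+O(1/N),$$
uniformly over the points considered. At a stationary point $Q^N_{xx}=Q^N(\log Q^N)_{xx}$. The assertion therefore holds for all $N\ge N_0$, for a suitable $N_0\ge9k$.

*Step 4. For fixed $N\ge N_0$, the infeasible stationary points of $F$ lie in a compact set which is independent of $c$ and does not meet $M$.* Write $Q=Q^N$. If $0<(N+2)A\|h\|\le1$, then (5), (7) and (8) give
$$F_xv\ge cQ-3A^3H>0 .$$
At a stationary point $cQ_x=-G_x$, and $c\ge1$. All infeasible stationary points therefore belong to the closed semialgebraic set
$$E=\{x:\ (N+2)A\|h\|\ge1,\ \ \|Q_x\|\le\|G_x\|\}.$$
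Suppose $E$ is unbounded, and take a curve $x(t)$ in $E$ as in Theorem 2.1(ii). By (7) the derivative of $Q(x(t))$ is $O(t^{6k})$, so $Q(x(t))=O(t^{6k+1})$. But the first inequality defining $E$ bounds $Q(x(t))$ below by a positive multiple of $t^{2N-4k}$, and $2N-4k\ge14k$. Hence $E$ is compact.

*Step 5.* Suppose (ii) fails for a sequence $c_j\to\infty$. Then there are $x_j\in E$ with
$$Q_x(x_j)+G_x(x_j)/c_j=0,\qquad Q_{xx}(x_j)+G_{xx}(x_j)/c_j\ge0 .$$
A limit point lies in $E$. It is an infeasible stationary point of $Q$ with $Q_{xx}\ge0$, which contradicts Step 3. ∎

## 5. POLYNOMIAL MULTIPLIER FUNCTIONS.

### 5.1. Existence.

With the matrix (1), the function in Theorem 4.2 is rational. Denominators cannot always be avoided, even if only a local minimum is required. Consider
$$f=1+x_3^2-x_1,\qquad h=x_1^2+x_2^2-(1+x_3^2)^2 .\tag{11}$$
On $M$ we have $h_x\ne0$ and $f\ge0$. The solutions form the curve $(1+t^2,0,t)$.

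Suppose $f+\hat\mu h+ch^2$ has a local minimum at one solution, with $\hat\mu$ a polynomial. The nearby solutions are then local minima too. Differentiation with respect to $x_1$ gives
$$\hat\mu(1+t^2,0,t)=\frac1{2(1+t^2)}$$
on an interval, which is impossible. The poles $t=\pm i$ correspond to the complex points $(0,0,\pm i)$, where $h$ and $h_x$ both vanish. Points of this kind turn out to be the only obstruction.

**Lemma 5.1.** Let $h$ be polynomial, let $S\subset\mathbb R^n$, and let $h_x$ have rank $m$ on $S_{\mathbb C}$. Then there are a polynomial $s$ vanishing on $S$ and a polynomial matrix $B$ with
$$h_xB=(1-s)I .$$

Proof: For each choice $\alpha$ of $m$ columns of $h_x$, let $\Delta_\alpha$ be the corresponding minor. Let $C_\alpha$ be the $n\times m$ matrix that has the adjugate of this submatrix in the rows $\alpha$ and zeros elsewhere. Then $h_xC_\alpha=\Delta_\alpha I$. The minors have no common zero on $S_{\mathbb C}$, so Theorem 2.2 gives $1=s+\sum b_\alpha\Delta_\alpha$ with $s$ vanishing on $S$. Take $B=\sum b_\alpha C_\alpha$. ∎

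In the next theorem, a *problem with the constraint $h$* means the minimization of a polynomial $f(x,u)$ subject to $h(x)=0$. Here $u$ is a vector of any number of free variables, possibly none.

**Theorem 5.1.** Let $h$ be polynomial, with $M\neq\emptyset$ and $h_x$ of rank $m$ on $M$. The following are equivalent.

(i) $h_x$ has rank $m$ on $M_{\mathbb C}$.

(ii) There is an admissible polynomial matrix $B$.

(iii) For every problem with the constraint $h$ there is a polynomial $\hat\mu$ such that $f+\hat\mu^Th+h^Th$ has the same infimum, the same global minima and the same local minima as the problem.

(iv) For every problem with the constraint $h$ and every global solution, there are a polynomial $\hat\mu$ and a number $c$ such that $f+\hat\mu^Th+ch^Th$ has a local minimum at that solution.

Proof: (i) ⇒ (ii). Apply Lemma 5.1 with $S=M$. Then $h-h_xBh=sh$. Near a point of $M$ the components of $h$ are part of a coordinate system, and $s$ vanishes where they do. Hence $|s|\le K\|h\|$ on each bounded set, and $B$ is admissible.

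(ii) ⇒ (iii). Add zero rows to $B$ for the free variables, and use Theorem 4.2 and (3).

(iii) ⇒ (iv) is immediate.

(iv) ⇒ (i). Suppose $h_x(\zeta)$ has rank less than $m$ at some $\zeta\in M_{\mathbb C}$. We construct a problem for which (iv) fails.

*Step 1. A parametrization.* Let $Y$ be an irreducible component of $M_{\mathbb C}$ through $\zeta$. Its real points belong to $M$ and are Zariski dense in $Y$, so $Y$ is defined over $\mathbb R$. Take $\tilde Y\to Y$ as in Theorem 2.3(ii). This map is onto on complex points, so some point $\tau$ lies over $\zeta$. It is an isomorphism over a dense open set, so $\tilde Y$ has a real point $t^*$.

Since $\tilde Y$ is quasi-projective, $\tau$ and $t^*$ lie in a common affine open subset $C$ defined over $\mathbb R$. We regard $C$ as a closed subvariety of $\mathbb C^l$, with ideal $I$ generated by the components of a real polynomial map $g$. The variety $C$ is nonsingular and irreducible over $\mathbb C$. Hence every neighbourhood of $t^*$ in its real part $C(\mathbb R)$ is Zariski dense in $C$.

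Represent the map $C\to Y$ by a polynomial map $\gamma_0$, and put $\gamma=\gamma_0\circ r$ with $r$ from Theorem 2.3(i). Then $\gamma=\gamma_0$ on $C$, and the components of $h\circ\gamma$ belong to $I^2$. With $J(t)=h_x(\gamma(t))$, this gives
$$J(t)\gamma_t(t)=0\qquad(t\in C).\tag{12}$$
For $t\in C(\mathbb R)$ we have $\gamma(t)\in M$, so $J(t)$ has rank $m$. For these $t$ the polynomial matrix
$$\Pi(t)=\det(JJ^T)\,I_n-J^T\operatorname{adj}(JJ^T)J$$
is a positive multiple of the orthogonal projection onto $\ker J(t)$.

*Step 2. The objective.* Use the variables $z=(x,t,\xi)\in\mathbb R^n\times\mathbb R^l\times\mathbb R^n$, and put
$$e(z)=\big(x-\gamma(t),\ g(t),\ \Pi(t)\xi\big),\qquad f_0(z)=\xi^T(x-\gamma(t)).$$
The zero set of $e$ is
$$Z=\{(\gamma(t),\,t,\,J(t)^T\lambda):\ t\in C(\mathbb R),\ \lambda\in\mathbb R^m\},$$
and its points are feasible.

Let $z$ vary near a fixed point of $Z$. Since $C$ is nonsingular, there is $t'\in C(\mathbb R)$ with $\|t-t'\|=O(\|g(t)\|)$. Then $x-\gamma(t')$ and $\Pi(t')\xi$ are $O(\|e(z)\|)$. Thus there is a point $z'=(\gamma(t'),t',J(t')^T\lambda)$ of $Z$, with $\lambda$ bounded, such that $\|z-z'\|=O(\|e(z)\|)$.

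The function $f_0-\lambda^Th$ vanishes at $z'$. So does its gradient, where the derivative with respect to $t$ vanishes by (12). For feasible $z$ it follows that $|f_0(z)|=O(\|e(z)\|^2)$.

Hence $|f_0|/\|e\|^2$ is bounded on bounded sets of feasible points outside $Z$. By Theorem 2.1(i) there is a polynomial $\omega$ such that
$$f:=f_0+\omega\|e\|^2\ge\|e\|^2$$
at all feasible points. The global solutions for this objective are exactly the points of $Z$, where $f=0$.

*Step 3. The contradiction.* Suppose $\hat\mu$ is a polynomial and $f+\hat\mu^Th+ch^Th$ has a local minimum at $(\gamma(t^*),t^*,0)$. The function vanishes on $Z$, so the nearby points of $Z$ are stationary. The derivative with respect to $x$ gives $(\lambda+\hat\mu)^TJ(t)=0$, that is,
$$\hat\mu\big(\gamma(t),t,J(t)^T\lambda\big)=-\lambda$$
for $t\in C(\mathbb R)$ near $t^*$ and small real $\lambda$. By Zariski density this polynomial identity holds on $C\times\mathbb C^m$.

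Take $t=\tau$. Since $J(\tau)=h_x(\zeta)$, there is $\lambda\ne0$ with $J(\tau)^T\lambda=0$. The identity gives $\hat\mu(\zeta,\tau,0)=-\lambda$, while $\lambda=0$ gives $\hat\mu(\zeta,\tau,0)=0$. This is a contradiction. ∎

Admissibility does not require the equations to be independent. Theorem 4.1 therefore applies to every nonsingular variety.

**Corollary.** Let $V\subset\mathbb C^n$ be a nonsingular affine variety defined over $\mathbb R$ and having real points. Every polynomial that is nonnegative on $V(\mathbb R)$ agrees on $V$ with a polynomial that is nonnegative on $\mathbb R^n$.

Proof: Let the components of $h$ generate the ideal $I$ of $V$. The map in Theorem 2.3(i) has the form $r(x)=x-B(x)h(x)$ with $B$ polynomial. Modulo $I^2$ we have $h-h_xBh\equiv h\circ r\equiv0$, so $B$ is admissible. Now use Theorem 4.2(i). ∎

Example (11) shows that nonsingularity at the real points alone is not sufficient here, even for surfaces.

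### 5.2. A Rank Condition at the Solutions Only.

If only the global minima are to be reproduced, the rank condition is not needed on the whole feasible set.

**Theorem 5.2.** Let $f$ and $h$ be polynomials, let $f^*=\inf_Mf$ be finite, and let $S$ be the set of global solutions. Suppose $h_x$ has rank $m$ on $S_{\mathbb C}$. Then there is a polynomial $\hat\mu$ with
$$f+\hat\mu^Th\ge f^*\quad\text{on }\mathbb R^n .$$
Thus, for every $c>0$, the function $f+\hat\mu^Th+ch^Th$ has infimum $f^*$ and its set of global minima is $S$.

If $S$ is finite, then $S_{\mathbb C}=S$, and the hypothesis is just Glad's rank condition at each solution.

Proof: Take $s$ and $B$ from Lemma 5.1. By Theorem 2.1(iii), $s^j=\chi\,(f-f^*)$ on $M$ for some $j$ and some continuous $\chi$. Put
$$G=f-(1+s+\dots+s^{j-1})f_xBh .$$
We claim that the function $(f^*-G)/H$, defined outside $M$, is bounded above near every point $\bar x\in\mathbb R^n$. This is clear if $\bar x\notin M$. If $\bar x\in M\setminus S$, then $G>f^*$ near $\bar x$.

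Let $\bar x\in S$. Near $\bar x$ the matrix $B'=B/(1-s)$ satisfies $h_xB'=I$, and
$$G=(f-f_xB'h)+s^jf_xB'h .$$
For $x$ near $\bar x$, apply Lemma 4.1 with $B'$. It gives $y\in M$ with $\|x-y\|=O(\|h(x)\|)$, so $s(x)^j=s(y)^j+O(\|h(x)\|)$. For some constant $K$ we get
$$G(x)\ge f(y)-K|s(y)|^j\|h(x)\|-KH(x).$$
Here $|s(y)|^j=|\chi(y)|\,(f(y)-f^*)$, and $K|\chi(y)|\,\|h(x)\|\le1$ when $x$ is close to $\bar x$. Hence $G(x)\ge f^*-KH(x)$, which proves the claim.

By compactness and Theorem 2.1(i), there is a polynomial $W$ with $G+WH\ge f^*$ outside $M$. The inequality also holds on $M$, and $G+WH$ has the form $f+\hat\mu^Th$. ∎

### 5.3. The Degree.

**Theorem 5.3.** Consider feasible problems in which $f$ and $h$ are polynomials of degree at most $d$ and $h_x$ has rank $m$ at every complex zero of $h$.

(i) Each such problem has a polynomial $F=f+\hat\mu^Th+h^Th$ of degree at most $20\max(3,md)^n$ for which the conclusions of Theorem 4.1 hold.

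(ii) For every $n\ge4$ and every even $d\ge2$ there is such a problem for which any polynomial that equals $f$ on $M$ and has infimum $\inf_Mf$ has degree at least $d^{\,n-3}+2$.

Proof: (i) Put $D=\max(3,md)^n$. By Theorem 2.2,
$$1=b^Th+\sum b_\alpha\Delta_\alpha,$$
where the vector $b$ and the $b_\alpha$ have degree at most $D$. The matrix $B=\sum b_\alpha C_\alpha$ of Lemma 5.1 has degree at most $D+md\le2D$, and
$$\|h-h_xBh\|=|b^Th|\,\|h\|\le\|b\|H .$$
So there is a majorant $A_0(1+\|x-a\|^2)^D$. Take $W=16A^9$, which has degree $18D$. Then $\deg F\le18D+2d\le20D$.

(ii) Minimize $f=x_n$ subject to
$$x_1x_2=1,\qquad x_{i+1}=x_i^d\quad(2\le i\le n-2),\qquad x_n(x_n-x_{n-1})=0 .$$
At any complex zero, the Jacobian with respect to $x_2,\dots,x_n$ is triangular with the nonzero diagonal $x_1,1,\dots,1,\pm x_{n-1}$.

For real $x_1=t\neq0$ we get $x_{n-1}=\varepsilon:=t^{-d^{n-3}}>0$. There are two feasible points with this value of $t$, one with $x_n=0$ and one with $x_n=\varepsilon$. Thus $\inf_Mf=0$.

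Let $\Phi\ge0$ be a polynomial equal to $f$ on $M$. At the first point $\Phi$ and its gradient vanish. At the second, which lies at distance $\varepsilon$ from the first, $\Phi=\varepsilon$. Taylor's formula gives $\varepsilon\le Kt^{\deg\Phi-2}\varepsilon^2$ for large $t$. Hence $\deg\Phi\ge d^{n-3}+2$. ∎

If false local minima are also to be excluded, no bound in terms of $n$ and $d$ exists. Take $n=1$, $f=0$ and $h=x\big((x-1)^2+\varepsilon\big)$ with $\varepsilon>0$. A nonnegative polynomial multiple $\Phi_\varepsilon$ of $h$ whose only local minimum is $0$ must be nonzero and nondecreasing on $[0,\infty)$.

Suppose the degrees stay bounded along a sequence $\varepsilon\to0$. After normalizing the coefficients, a subsequence converges to a nonzero polynomial that is nondecreasing on $[0,\infty)$. The limit vanishes at $0$. It also vanishes at $1$, because $\Phi_\varepsilon(1+i\sqrt\varepsilon)=0$. This is impossible.

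## 6. SUMMARY AND DISCUSSION.

Glad's theorem concerns one solution and a neighbourhood of it. For polynomial problems with $h_x$ of rank $m$ on $M$, Theorem 4.2 gives one explicit function that reproduces all local and global solutions in $\mathbb R^n$ and has no other local minima.

This bears on the question raised in [1, Section 6] about starting an algorithm at an arbitrary point. In Theorem 4.2, a point with $F_x=0$ and $F_{xx}\ge0$ is feasible. At a feasible point $F_x=L_x(x,\tilde\mu(x))$, and the quadratic forms of $F_{xx}$ and $L_{xx}$ agree on $\ker h_x$. Such a point therefore satisfies the first and second order necessary conditions for (P). If $f$ has bounded sublevel sets in $M$, every descent sequence for $F$ is bounded, wherever it starts.

Theorem 5.1 identifies the constraints for which the unconstrained function can always be a polynomial. The necessity of the complex rank condition is proved with additional free variables in the objective. Example (11) shows that the obstruction can occur without them, but this is not claimed for every $h$ that violates the condition. By Theorem 5.2, when the rank is full at the real solutions, an obstruction to reproducing the global minima can arise only if there are infinitely many of them.

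These results concern exactness and not numerical efficiency. The thresholds $N_0$ and $c_0$ depend on the problem, the exclusion of false local minima uses a known feasible point, and the multiplier function of Theorem 5.2 depends on the solution set. Large weights may make $F$ badly conditioned, and Section 5.3 shows that high degrees cannot be avoided in general.
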